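\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\vspace{0.05in}}

\title{The Approximability of Mixed-norm Clustering: Tight Lower Bounds\\
and Approximation Schemes under a Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the $\ell_{p,q}$ clustering model of Liu, Peng, Xie, Yuan and Pang, with $p,q\in\{1,2\}$, each observation in $\R^d$ joins one of $K$ centers that is nearest in the $\ell_q$-norm and is charged the $p$-th power of its $\ell_p$-distance. For $p\ne q$, the known optimality guarantees are local. This paper determines how well the model can be solved globally when either $K$ or $d$ is fixed, the two regimes in which $K$-means has an approximation scheme. For every fixed $d\ge3$, and for every fixed $K\ge4$, the best ratio attainable in randomized polynomial time is $\Theta(d^{p/2})$ unless ${\rm NP}\subseteq{\rm BPP}$. Two clusters suffice when $(p,q)=(2,1)$. Up to an absolute constant, no efficient method has a better guarantee than ignoring the assignment norm. We then show that this barrier disappears once the nearest-center constraint has any fixed positive tolerance. For every $\eps>0$, in both regimes and for all norm pairs, one can compute a clustering that sends each observation to a $(1+\eps)$-nearest center and costs at most $1+\eps$ times the exact optimum. Exact feasibility is retained when an optimal solution has a margin. The main new tool is a polynomial-time computable list of points that reproduces, from above and from below, the $\ell_1$- and $\ell_2$-distances between an arbitrary center and all observations, in any dimension.
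\end{abstract}

\section{Introduction}

Center-based clustering summarizes a collection $\Xi$ of $N$ observations in $\R^d$ by $K$ centers $\bc=(c^1,\ldots,c^K)$. Although the $K$-means problem is NP-hard, it admits a polynomial-time approximation scheme when $K$ is fixed \cite{KSS} and when $d$ is fixed \cite{CKM,FRS,CFS}. Both results rely on the fact that the center which an observation joins is also the center that is cheapest for it.

Liu, Peng, Xie, Yuan and Pang \cite{LPXYP} proposed a model without this property. Their $\ell_{p,q}$ problem, for $p,q\in\{1,2\}$, uses the $\ell_q$-norm to decide membership and the $\ell_p$-norm to measure cost. We state it together with a tolerance $\delta\ge0$. Let
\[
{\cal K}_\delta(\xi,\bc)\triangleq\Bigl\{\,k\in[K]\ \Big|\ \|\xi-c^k\|_q\le(1+\delta)\min_{k'}\|\xi-c^{k'}\|_q\Bigr\},
\]
where $[K]\triangleq\{1,\ldots,K\}$, and define
\begin{equation}\label{eq:F}
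F_\delta(\bc)\triangleq\sum_{\xi\in\Xi}\ \min_{k\in{\cal K}_\delta(\xi,\bc)}\|\xi-c^k\|_p^p,
\qquad
\overline F_\delta(\bc)\triangleq\sum_{\xi\in\Xi}\ \max_{k\in{\cal K}_\delta(\xi,\bc)}\|\xi-c^k\|_p^p .
\end{equation}
Thus $F_\delta\le F_0\le\overline F_\delta$. After the binary assignment variables are eliminated and a factor $1/N$ is dropped, the model of \cite{LPXYP} is
\begin{equation}\label{eq:pq}
v_{p,q}\triangleq\inf_{\bc\in\R^{Kd}}F_0(\bc).
\end{equation}
It is $K$-means for $p=q=2$ and $K$-medians for $p=q=1$. Throughout, the observations are rational, and repeated observations are listed individually.

The reference \cite{LPXYP} shows experimentally that mixed norms help on contaminated data. It develops a progressive integer programming (PIP) method for $q=1$, proves that its output is locally optimal under suitable assumptions, and asks for a treatment of $q=2$. The purpose of PIP is to escape poor solutions at an affordable cost. This raises the basic question of how close to $v_{p,q}$ any efficient method can be guaranteed to come.

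To our knowledge, that question has not been studied. Jana, Yang and Kulkarni \cite{JYK} prove statistical guarantees for the alternating method with $(p,q)=(1,2)$ on sub-Gaussian mixtures. Lapidoth \cite{Lap} studies a similar mismatch in rate-distortion theory. Gravin and Jia \cite{GJ} bound the loss when a clustering computed for one norm is evaluated in the other. Their worst-case examples play a coordinate axis against a diagonal, as ours do, but they concern algorithms that see only one of the norms. General approximation frameworks such as \cite{Abbasi,Shen} require that bringing centers closer to the observations does no harm. This fails for \eqref{eq:pq}, since a center that moves closer in both norms may capture an observation for which it is expensive.

The contributions of this paper are as follows.

\gap\noindent $\bullet$ For $p\ne q$, we prove that it is NP-hard to approximate $v_{p,q}$ within $1+d^{p/2}/2000$, in every fixed dimension $d\ge3$ and also for every fixed $K\ge4$ (Theorem~\ref{th:hard}). Solving the matched-norm problem and reassigning the observations achieves $(1+\eps)d^{p/2}$. Hence the threshold is $\Theta(d)$ for $\ell_{2,1}$ and $\Theta(\sqrt d)$ for $\ell_{1,2}$.

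\gap\noindent $\bullet$ We prove that any fixed positive tolerance brings the ratio down to $1+\eps$, in both regimes and for all norm pairs, including $q=2$ (Theorem~\ref{th:scheme}). No tolerance is needed if an optimal solution satisfies a quantitative form of the unique-center assumption of \cite{LPXYP}.

\gap\noindent $\bullet$ We compute a list of candidate centers that approximates all $\ell_1$- and $\ell_2$-distances to the data simultaneously and from both sides, in time polynomial in $N$ and $d$ (Theorem~\ref{th:list}). The list does not depend on any objective, so it applies to other center-based problems that lack monotonicity.

\gap
Section~\ref{sec:hard} treats the exact model. Section~\ref{sec:scheme} constructs the candidate list and the two approximation schemes. Concluding remarks and open questions follow.

\section{Inapproximability Theory for the Exact Model}\label{sec:hard}

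In this section $p\neq q$. We begin with the elementary upper bound.

\begin{proposition}\label{pr:upper}\rm
An $\alpha$-approximate solution of the $\ell_{p,p}$ problem is an $\alpha d^{p/2}$-approximate solution of the $\ell_{p,q}$ problem.
\end{proposition}

\begin{proof}
Since $\|x\|_2\le\|x\|_1\le\sqrt d\,\|x\|_2$, the inequality $\|x\|_q\le\|y\|_q$ implies $\|x\|_p\le\sqrt d\,\|y\|_p$. Hence $P\le F_0\le d^{p/2}P$, where $P(\bc)=\sum_\xi\min_k\|\xi-c^k\|_p^p$.
\end{proof}

The next theorem shows that this bound has the right order.

\begin{theorem}\label{th:hard}\rm
It is NP-hard to approximate $v_{p,q}$ within the factor $1+d^{p/2}/2000$ in each of the following cases:

\noindent (A) $p\ne q$, the dimension $d\ge3$ is fixed, and $K$ is part of the input;

\noindent (B) $(p,q)=(2,1)$, the number $K\ge2$ is fixed, and $d$ is part of the input;

\noindent (C) $(p,q)=(1,2)$, the number $K\ge4$ is fixed, and $d$ is part of the input.
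\end{theorem}

All three reductions start from set splitting. An instance is a list of three-element sets $T_1,\ldots,T_m\subseteq[n]$. It is a {\sl yes-instance} if some coloring $\chi\in\{\pm1\}^n$ leaves no triple monochromatic. It is a {\sl no-instance} if every coloring leaves at least $m/25$ triples monochromatic. Guruswami \cite{Gur} proved that distinguishing the two is NP-hard, with any constant below $1/20$ in place of $1/25$. We may assume that $n\le3m$ and, by taking disjoint copies, that $m$ is large. Asymptotic notation in this section refers to $m\to\infty$.

Each of our data sets consists of $K$ {\sl anchors}, repeated polynomially many times, and some further observations called {\sl probes}. The anchors confine the centers.

\begin{proposition}\label{pr:anchor}\rm
Suppose that $\Xi$ contains $M_k$ copies of $a^k$ for $k\in[K]$, and that the $\ell_p$-balls of radii $(W/M_k)^{1/p}$ around the points $a^k$ are disjoint. If $F_0(\bc)\le W$, then each of these balls contains exactly one center.
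\end{proposition}

\begin{proof}
If the $k$-th ball contains no center, the copies of $a^k$ cost more than $W$. There are $K$ balls and $K$ centers.
\end{proof}

Each probe is almost equidistant in $\ell_q$ from a cheap anchor and an expensive one. Small displacements of the centers cost almost nothing, but they decide where the probes go.

\subsection{The case of fixed dimension}

The construction uses the classical fact that sites on two skew lines in $\R^3$ can have all cross pairs adjacent in the Voronoi diagram. This lets us connect elements to triples in an arbitrary pattern.

\begin{proof}[Proof of Theorem~\ref{th:hard}(A)]
Fix rational vectors $g,h\in\R^d$ with $g_2=h_1=0$ and all other coordinates positive, such that
\begin{equation}\label{eq:gh}
\|g\|_q=\|h\|_q=1,\qquad \|h\|_p^p\ge\bigl(1+d^{p/2}/5\bigr)\|g\|_p^p .
\end{equation}
Such vectors exist. Rational points are dense in the unit $\ell_q$-sphere of $\R^{d-1}$. By taking one vector near an axis and the other near the diagonal, we can bring $\|h\|_p^p/\|g\|_p^p$ arbitrarily close to $(d-1)^{p/2}$, which exceeds $1+d^{p/2}/5$ for $d\ge3$. Let $h'$ be $h$ with its first two coordinates exchanged. Write $e_j$ for the unit coordinate vectors, and put $\eta=m^{-5}$ and $\mu=m^{-14}$.

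\gap\noindent{\bf The data.}
For $i\in[n]$, create a {\sl variable anchor} $u_i=4i\eta\,e_1$. For each $t\in[m]$ and $\sigma\in\{\pm1\}$, create a {\sl chain} with positions $l=0,\ldots,8$. With $\lambda=(12t+l)\eta$, position $l$ holds the following point.
\[
\begin{array}{lll}
l=1,3,5,7: & \mbox{a {\sl link anchor}} & \sigma(h+g)+\lambda e_2,\\[2pt]
l=0,4,8: & \mbox{an {\sl inner probe}} & \sigma h+(4i+\sigma)\eta\,e_1+\lambda e_2+\zeta e_3,\\[2pt]
l=2,6: & \mbox{an {\sl outer probe}} & \sigma(h+2g)+\lambda e_2+\zeta e_3 .
\end{array}
\]
For $l=0,4,8$, the index $i$ is the first, second and third element of $T_t$, and the {\sl rival} of the probe is $u_i$. The rival of an outer probe is a new {\sl locked anchor} at $\sigma(h+2g+h')+\lambda e_2$. The links at positions $l\pm1$ are {\sl adjacent} to the probe at position $l$. A chain thus has five probes and four links, and each link is adjacent to one inner and one outer probe.

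The number $\zeta$ is chosen separately for each probe $y$. Let $b$ be its rival and $v$ an adjacent link; if there are two, they are equidistant from $y$. The difference $\|y-v\|_q^q-\|y-b\|_q^q$ is $O(m^{-4})$ at $\zeta=0$. For $|\zeta|<\min(g_3,h_3)$ it is affine in $\zeta$, with slope $\pm2$ if $q=1$ and $\pm2(g_3+h_3)$ if $q=2$. We choose the rational number $\zeta=O(m^{-4})$ that makes this difference equal to $-\mu/4$ for an inner probe and $3\mu/4$ for an outer probe.

Repeat each variable or link anchor $m^{2+11p}$ times and each locked anchor $m^{2+15p}$ times. Let $K=n+12m$ be the number of anchors. Call $\bc$ {\sl anchored} if it has one center $a+\Delta_a$ for each anchor $a$, with $\|\Delta_a\|_p\le m^{-15}$ for locked anchors and $\|\Delta_a\|_p\le m^{-11}$ for the others. Distinct anchors are at least $2\eta$ apart. By Proposition~\ref{pr:anchor}, every $\bc$ with $F_0(\bc)\le m^2$ is anchored.

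\gap\noindent{\bf Where the probes go.}
Let $\bc$ be anchored. The anchors lie on five lines, each parallel to $e_1$ or $e_2$. A probe is at $\ell_q$-distance at least $2-o(1)$ from the anchors on the three lines that contain neither its rival nor its adjacent links, because $g,h,h'$ are nonnegative. On the other two lines, the rival and the adjacent links are the closest anchors, with a gap of at least $\eta^q$ in $\|\cdot\|_q^q$. The displacements change these quantities by $O(m^{-11})=o(\eta^2)$. So a probe is served either by an adjacent link, at cost $\|g\|_p^p+o(1)$, or by its rival, at cost $\|h\|_p^p+o(1)$.

Let $y$ be a probe in a chain of sign $\sigma$, and let $a$ be an adjacent link or a variable anchor that is its rival. Put $s=\sigma$ if $a$ is a variable anchor. If $a$ is a link, put $s=1$ for inner $y$ and $s=-1$ for outer $y$. We claim that there is a vector $w_a$, independent of $y$, with $\|w_a\|_\infty\ge1/d$ and
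\begin{equation}\label{eq:lin}
\|y-a-\Delta_a\|_q^q=\|y-a\|_q^q-s\,\langle w_a,\Delta_a\rangle+O(m^{-15}).
\end{equation}
For $q=2$, take $w_a=2h$ for a variable anchor and $w_a=-2\sigma g$ for a link. Then $2(y-a)=s\,w_a+O(m^{-4})$, and \eqref{eq:lin} follows by expanding the square. For $q=1$, every coordinate of $y-a$ has absolute value at least $\eta$, so \eqref{eq:lin} holds without error for $w_a=s\operatorname{sgn}(y-a)$. For a variable anchor this vector is $\one$. For a link, it is the same for both adjacent probes, since they lie on opposite sides of the link in every coordinate.

Set $x_a=\langle w_a,\Delta_a\rangle/\mu$. For a probe $y$ with adjacent link $v$ and rival $b$, we obtain
\begin{equation}\label{eq:duel}
\frac{\|y-v-\Delta_v\|_q^q-\|y-b-\Delta_b\|_q^q}{\mu}=
\begin{cases}
-\frac14-x_v+\sigma x_b+o(1)&\mbox{if $y$ is inner},\\[2pt]
\phantom{-}\frac34+x_v+o(1)&\mbox{if $y$ is outer}.
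\end{cases}
\end{equation}

\noindent{\bf Yes-instances.}
Let $\chi$ split every triple, and set $x_{u_i}=\chi_i$. Each chain has an inner probe with $\sigma\chi_i=-1$. Set one such probe aside, and match each link to its adjacent probe on the side away from it. Put $x_v=1$ if $v$ is matched to an inner probe, and $x_v=-1$ otherwise. For each of the five probes, some adjacent link now makes \eqref{eq:duel} at most $-1/4+o(1)$. Hence all $10m$ probes are served by links. These values of $x$ are realized by displacements of size $O(\mu)$, with none at the locked anchors. The copies of the anchors cost $O(m\cdot m^{2+11p}\mu^p)=O(1)$. Therefore $v_{p,q}\le(10+o(1))\,m\|g\|_p^p$.

\gap\noindent{\bf No-instances.}
Let $\bc$ be anchored. Put $\chi_i=1$ if $x_{u_i}\ge0$ and $\chi_i=-1$ otherwise. Suppose that $T_t$ is monochromatic with color $\sigma$. In the chain $(t,\sigma)$, every inner probe has $\sigma x_b\ge0$. By \eqref{eq:duel}, a link of this chain can serve its inner probe only if $x_v>-1/2$, and its outer probe only if $x_v<-1/2$. The four links therefore serve at most four probes, and some probe goes to its rival. This occurs in at least $m/25$ chains. Since centers that are not anchored cost more than $m^2$, \eqref{eq:gh} gives
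\[
v_{p,q}\ge\bigl(10+d^{p/2}/125-o(1)\bigr)\,m\|g\|_p^p .
\]
The ratio of the two bounds tends to $1+d^{p/2}/1250$.
\end{proof}

\subsection{The case of a fixed number of clusters}

It suffices to treat $K=2$ in (B) and $K=4$ in (C). For larger $K$, add distant anchors with the largest multiplicity in use; by Proposition~\ref{pr:anchor}, each absorbs one center. Below, $D=m^2$, and $\one_T\in\R^n$ is the indicator vector of $T$. In both constructions $d=(1+o(1))m^2$.

\begin{proof}[Proof of Theorem~\ref{th:hard}(B)]
Work in $\R\times\R^D\times\R^n$, and let $\mu=m^{-4}$. The anchors are $b=(D+1,\,2\cdot\one,\,0)$ and $-b$, each repeated $m^5$ times. For each triple $T$ and each sign $\sigma$, add the pair of probes
\[
y=(-D,\ \one,\ 0),\qquad y^{T,\sigma}=(D-\mu/2,\ -\one,\ \sigma\mu\one_T).
\]
If $F_0(\bc)\le m^5/4$, then by Proposition~\ref{pr:anchor} we may assume $\|c^1+b\|_2\le1/2$ and $\|c^2-b\|_2\le1/2$. For such centers, every probe lies between $c^1$ and $c^2$ in each of the first $D+1$ coordinates. Put $f(x)=\|x-c^1\|_1-\|x-c^2\|_1$. At a probe $x$, those coordinates contribute $\sum_j(2x_j-c^1_j-c^2_j)$ to $f(x)$. Let $\alpha,\beta\in\R^n$ be the last blocks of $c^1,c^2$, and let $\psi_i(t)=|t-\alpha_i|-|t-\beta_i|$. Then
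\begin{equation}\label{eq:ramp}
f(y^{T,\sigma})-f(y)=-\mu+\sum_{i\in T}\bigl[\psi_i(\sigma\mu)-\psi_i(0)\bigr].
\end{equation}

For a yes-instance, take $c^1=-b$ and $c^2=b+(-(n-\frac12)\mu,\,0,\,\mu\chi)$. Then $f(y)=-\mu/2$. The $i$-th term of the sum in \eqref{eq:ramp} is $2\mu$ if $\chi_i=\sigma$ and $0$ otherwise, so $f(y^{T,\sigma})\ge\mu/2$. Thus $y$ goes to $c^1$ and $y^{T,\sigma}$ goes to $c^2$, each at cost $(9+o(1))D$. The anchors cost $o(1)$, and so $v_{2,1}\le(36+o(1))m^3$.

For a no-instance, put $\chi_i=1$ if $\beta_i\ge\alpha_i$ and $\chi_i=-1$ otherwise. Then $\chi_i\psi_i$ is nondecreasing. If $T$ is monochromatic with color $-\sigma$, then \eqref{eq:ramp} is negative, which rules out $f(y)\le0\le f(y^{T,\sigma})$. Hence $y$ goes to $c^2$ or $y^{T,\sigma}$ goes to $c^1$, at cost at least $4D^2$. It follows that $v_{2,1}\ge4m^5/25$. The ratio of the two bounds is $(1-o(1))\,d/225$.
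\end{proof}

The last reduction represents the two colors by two centers, in the spirit of the reduction of Blum and Rivest \cite{BR} for two halfspaces.

\begin{proof}[Proof of Theorem~\ref{th:hard}(C)]
Work in $\R^2\times\R^D\times\R^n$. Let $\mu=m^{-4}$ and $u=\one/m\in\R^D$, so that $\|u\|_2=1$ and $\|u\|_1=m$. The anchors are
\[
a^\sigma=(4,3\sigma;\,0;\,0)\quad(\sigma=\pm1),\qquad b=(0,0;\,(5-\mu)u;\,0),\qquad b'=(16,0;\,(9-\mu)u;\,0).
\]
Repeat each $a^\sigma$ exactly $m^2$ times, and each of $b,b'$ exactly $4m^6$ times. For each triple $T$, add the five probes
\[
y^i=(0,0;\,0;\,e_i)\quad(i\in T),\qquad y^{T,\sigma}=(16,12\sigma;\,0;\,-\one_T)\quad(\sigma=\pm1).
\]
The squared Euclidean distances from probes to anchors are
\[
\|y^i-a^{\sigma}\|_2^2=26,\quad \|y^i-b\|_2^2=26-10\mu+\mu^2,\quad
\|y^{T,\sigma}-a^\sigma\|_2^2=228,\quad \|y^{T,\sigma}-b'\|_2^2=228-18\mu+\mu^2,
\]
and all the remaining ones exceed $330$.

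For a yes-instance, keep centers at $b$ and $b'$. Let $c^\sigma=a^\sigma+(0,0;0;w^\sigma)$, where $w^\sigma_i=18\mu$ if $\chi_i=\sigma$ and $w_i^\sigma=-54\mu$ otherwise. Then $\sum_{i\in T}w_i^\sigma\le-18\mu$ for every $T$. Moving from $a^\sigma$ to $c^\sigma$ therefore lowers the squared distance to each $y^{T,\sigma}$, and to each $y^i$ with $\chi_i=\sigma$, by at least $36\mu-\|w^\sigma\|_2^2>18\mu$. All probes go to $c^{+1}$ or $c^{-1}$, at a cost of $3\cdot8+2\cdot24+o(1)$ per triple. The anchors cost $o(1)$, and so $v_{1,2}\le(72+o(1))m$.

For a no-instance, let $F_0(\bc)\le m^2$. By Proposition~\ref{pr:anchor}, there are centers $c^\sigma$ within $\ell_1$-distance $1$ of $a^\sigma$, and two locked centers within $\mu/4$ of $b$ and $b'$. Some locked center is at squared distance less than $26$ from $y^i$, and some locked center is at squared distance less than $228$ from $y^{T,\sigma}$. Consequently, $c^\sigma$ can serve $y^i$ or $y^{T,\sigma}$ only if it is strictly closer to that probe than $a^\sigma$ is. It cannot serve $y^{T,-\sigma}$, as $\sqrt{330}-1>\sqrt{228}$.

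Put $\chi_i=1$ if $\|y^i-c^{+1}\|_2^2<26$ and $\chi_i=-1$ otherwise. Suppose that $T$ is monochromatic with color $\sigma$, and that none of its five probes goes to a locked center. Then $c^\sigma$ is strictly closer than $a^\sigma$ to $y^{T,\sigma}$ and to all three $y^i$ with $i\in T$. This is impossible, because $a^\sigma$ is the mean of these four points. So each monochromatic triple sends a probe to a locked center, at cost at least $4m$. Hence $v_{1,2}\ge4m^2/25$, and the ratio of the two bounds is $(1-o(1))\sqrt d/450$.
\end{proof}

\begin{remark}\label{rem:tol}\rm
In all the yes-instances, a cheap center is strictly nearer than every expensive one. Theorem~\ref{th:hard} therefore holds for any tie-breaking rule. In (A), the lower bound for no-instances also holds for $F_{1/N}$, since a tolerance of $1/N=o(\mu)$ is absorbed by the error term in \eqref{eq:duel}. \hfill$\Box$
\end{remark}

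\section{Approximation Schemes under a Tolerance}\label{sec:scheme}

We now show that near-ties are the only obstruction. In this section $p,q\in\{1,2\}$ are arbitrary.

\begin{theorem}\label{th:scheme}\rm
Fix $\eps\in(0,1)$, and suppose that either $K$ or $d$ is fixed. Each of the following can be computed in randomized polynomial time, with probability at least $1/2$:

\noindent (A) $K$ centers $\bc$ with $F_\eps(\bc)\le(1+\eps)\,v_{p,q}$;

\noindent (B) $K$ centers $\bc$ with $F_0(\bc)\le(1+\eps)\inf\overline F_\eps$.
\end{theorem}

Statement (A) relaxes the nearest-center constraint of the output. Statement (B) keeps that constraint exact, and resolves near-ties unfavorably in the benchmark. Suppose that, in some optimal solution of \eqref{eq:pq}, the second nearest center of each observation is more than $1+\eps$ times as far as the nearest. This is a quantitative form of Assumption~1 of \cite{LPXYP}. Then $\inf\overline F_\eps=v_{p,q}$, and (B) gives a $(1+\eps)$-approximation for the exact model.

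We prove both statements together. Let $(F,F^*)$ be $(F_\eps,F_0)$ in case (A) and $(F_0,\overline F_\eps)$ in case (B). Fix $K$ {\sl benchmark} centers $G$, and put $V=F^*(G)$. It suffices to find, without knowing $G$, centers with $F(\bc)\le(1+O(\eps))V$. Indeed, $\eps$ can be rescaled, because $F_\delta$ is nonincreasing and $\overline F_\delta$ is nondecreasing in $\delta$. For the same reason we take $1/\eps$ to be an integer.

Scale the data to be integral. If there are at most $K$ distinct observations, cost zero is attainable. Otherwise two distinct observations share a center, and $V\ge1/2$. Let $\Delta$ be the $\ell_1$-diameter of $\Xi$, and put $H=20dN\Delta/\eps$. Placing all centers at one observation shows that we may assume $V\le N\Delta^p$. A center at Euclidean distance more than $H$ from $\Xi$ then lies in no set ${\cal K}_\eps(\xi,G)$, and can be replaced by a copy of a center that does. We therefore assume that all centers of $G$ are within Euclidean distance $H$ of $\Xi$.

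\subsection{A two-sided candidate list}

Schemes for a fixed $K$ usually replace each optimal center by a candidate that is not much farther from the data. Here the candidate must also not be much closer, and both norms must be controlled at once.

\begin{theorem}\label{th:list}\rm
Given $\Xi$, $\eps\in(0,1)$ and $H\ge2$, a randomized algorithm computes a list ${\cal L}\subset\mathbb Q^d$ of size $(2N)^{O(\eps^{-7})}\log^2(dH)$ with the following property. For every $c^*\in\R^d$ with $1/H\le\min_{\xi\in\Xi}\|\xi-c^*\|_2\le H$, there is $c\in{\cal L}$ such that
\[
(1-\eps)\|\xi-c^*\|_r\le\|\xi-c\|_r\le(1+\eps)\|\xi-c^*\|_r\qquad\mbox{for all }\xi\in\Xi\mbox{ and }r\in\{1,2\}.
\]
The expected running time is $(2N)^{O(\eps^{-7})}$ times a polynomial in the input size and $\log H$.
\end{theorem}

Small nets of Euclidean distance vectors are familiar from the analysis of coresets \cite{CLSS}. The difficulty here is to construct actual points that realize such vectors in two norms. As in the closest string algorithm of Li, Ma and Wang \cite{LMW}, linear programming and randomized rounding handle the small coordinates. Up to $O_\eps(\log N)$ large coordinates remain, and enumerating their positions would take time $d^{O_\eps(\log N)}$. The key step is to move them to positions that can be enumerated in polynomial time.

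We prove the theorem with error $O(\eps)$, where the constant is absolute. Fix $c^*$. To {\sl guess} a quantity means to try all its possible values.

\gap\noindent{\bf A common origin.}
For $r=1,2$, guess an observation $\xi^{(r)}$ that is $\ell_r$-nearest to $c^*$, and the power of two $\rho_r$ with $\rho_r/2<\|\xi^{(r)}-c^*\|_r\le\rho_r$. There are $O(N^2\log^2(dH))$ guesses, and $\rho_2\le\rho_1$. By convex quadratic programming, compute the Euclidean projection $o$ of $\xi^{(2)}$ onto the $\ell_1$-ball of radius $\rho_1$ around $\xi^{(1)}$. This ball contains $c^*$, so $\|o-\xi^{(r)}\|_r\le\rho_r$ for both $r$. Translate so that $o=0$. Then, for all $\xi$ and $r$,
\begin{equation}\label{eq:origin}
\|c^*\|_r\le2\rho_r,\qquad \rho_r\le2\|\xi-c^*\|_r,\qquad \|\xi\|_r\le5\|\xi-c^*\|_r .
\end{equation}

\noindent{\bf A finite alphabet.}
Put $R_r=2(2\rho_r)^r$ and $w_r(t)=|t|^r/R_r$. Call $w(t)=w_1(t)+w_2(t)$ the {\sl weight} of $t\in\R$. We identify a vector with its set of nonzero {\sl entries} $(j,t)$, where $j$ is a coordinate and $t$ is its value. The functions $w_r$ and $w$ extend additively to sets of entries, and $w(c^*)\le1$.

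Let $\Gamma$ consist of $0$ and the numbers $\pm2\rho_2(1+\eps)^{-l}$, for $l=0,1,\ldots$, down to the first magnitude below $\eps\rho_2/d$. Discard the values of weight greater than $1$. Round each coordinate of $c^*$ toward zero to obtain $c^0\in\Gamma^d$. Coordinate $j$ moves by at most $\eps|c^*_j|+\eps\rho_2/d$. Hence
\begin{equation}\label{eq:round}
w(c^0)\le1,\qquad \|c^0-c^*\|_r\le3\eps\rho_r\le6\eps\|\xi-c^*\|_r .
\end{equation}

\noindent{\bf Inner products.}
Let $\phi_2(t)=t$, and let $\phi_1(t)\in L^2(\R)$ be the indicator function of the interval between $0$ and $t$. Then $|s-t|^r=\|\phi_r(s)-\phi_r(t)\|^2$. For each of the $2N$ {\sl indices} $i=(\xi,r)$, define
\[
Z_i=R_r+\|\xi\|_r^r,\qquad a_{ij}=\frac{|\xi_j|^r}{Z_i},\qquad h_i(c)=\frac1{Z_i}\sum_{j=1}^d\langle\phi_r(\xi_j),\phi_r(c_j)\rangle .
\]
Expanding the square and using \eqref{eq:origin}, we get
\begin{equation}\label{eq:identity}
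\|\xi-c\|_r^r=\|\xi\|_r^r+R_r\,w_r(c)-2Z_i\,h_i(c),\qquad R_r\le Z_i\le57\,\|\xi-c^*\|_r^r .
\end{equation}
It therefore suffices to match $w_1(c^0)$, $w_2(c^0)$ and all $h_i(c^0)$ up to an additive error $O(\eps)$.

We have $\sum_ja_{ij}\le1$, and an entry $(j,t)$ contributes at most $\sqrt{a_{ij}w(t)}$ to $|h_i|$. Say that $i$ {\sl sees} $(j,t)$ if $a_{ij}\ge\eps^2w(t)$. An index sees at most $1/(\eps^2w(t))$ entries with a given value $t$. Let $E$ be a set of entries in distinct coordinates, and let $E_i$ be the part seen by $i$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:seen}
|h_i(E)|\le\sqrt{w(E)}\qquad\mbox{and}\qquad |h_i(E)|\le\eps\,w(E)+\sqrt{w(E_i)} .
\end{equation}

Set
\[
\gamma=\frac{\eps^2}{\lceil2\ln(32N)\rceil},\qquad \Lambda=\frac{2}{\gamma\eps^2}.
\]
A value $t\in\Gamma$, or an entry with that value, is {\sl large} if $w(t)\ge\gamma$ and {\sl small} otherwise. For each large $t$, fix an integer $m_t$ between $\exp(\Lambda w(t))/(\eps^2w(t))$ and twice that number. For a set $I$ of indices, let
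\[
{\cal A}_I\triangleq\{\,(j,t)\mbox{ large}\mid j\le m_t,\mbox{ or some }i\in I\mbox{ sees }(j,t)\,\}.
\]

\begin{proposition}[Relocation of large entries]\label{pr:relocate}\rm
There exist a set $I$ of at most $\eps^{-2}$ indices and a vector $c^1\in\Gamma^d$ with $w(c^1)\le1$, all of whose large entries lie in ${\cal A}_I$, such that
\[
|h_i(c^1)-h_i(c^0)|\le6\eps\quad\mbox{for all }i,\qquad |w_r(c^1)-w_r(c^0)|\le4\eps^2\quad\mbox{for }r=1,2 .
\]
\end{proposition}

\begin{proof}
Start with $I=\emptyset$. While some index sees weight more than $\eps^2$ among the entries of $c^0$ that no member of $I$ sees, add it to $I$. This stops with $|I|\le\eps^{-2}$. Let $E$ be the set of large entries of $c^0$ outside ${\cal A}_I$. Then $|E|\le1/\gamma$, and $w(E_i)\le\eps^2$ for all $i$. Also $m_t<d$ for each $(j,t)\in E$.

Remove $E$ from $c^0$. For each $(j,t)\in E$ in turn, write the value $t$ into an independent uniformly random coordinate of $[m_t]$, overwriting whatever is there. Call the result $c^1$. Its weight is at most $1$, and its large entries lie in ${\cal A}_I$.

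A given coordinate is written to with probability at most $\sum_{(j,t)\in E}1/m_t\le\eps^2$. So each entry, whether it stayed or was reinserted, is overwritten with probability at most $\eps^2$. By Markov's inequality, the total overwritten weight is at most $4\eps^2$ with probability at least $3/4$.

Let $Y_i$ be the total weight of the reinserted entries that $i$ sees at their new positions. A reinserted entry of value $t$ is seen with probability at most $1/(\eps^2w(t)m_t)\le\exp(-\Lambda w(t))$. By independence, $\E\exp(\Lambda Y_i)\le2^{|E|}\le2^{1/\gamma}$. Hence
\[
\Pr[\,Y_i>\eps^2\,]\le2^{1/\gamma}\exp(-2/\gamma)\le\exp(-1/\gamma)\le1/(32N).
\]
Thus there is an outcome in which the overwritten weight is at most $4\eps^2$ and every $Y_i\le\eps^2$. The bound on $w_r$ is then immediate. Let $E'$ be the set of overwritten entries of $c^0\setminus E$, and $E''$ the set of reinserted entries that survive. Then $h_i(c^1)-h_i(c^0)=h_i(E'')-h_i(E)-h_i(E')$. By \eqref{eq:seen}, each of the three terms is at most $2\eps$ in absolute value.
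\end{proof}

\begin{proposition}\label{pr:count}\rm
If $|I|\le\eps^{-2}$, then ${\cal A}_I$ has $(2N)^{O(\eps^{-7})}$ subsets of weight at most $1$.
\end{proposition}

\begin{proof}
The set ${\cal A}_I$ has at most $m_t+1/(\eps^4w(t))\le3\exp(\Lambda w(t))/(\eps^4w(t))$ entries of value $t$. Since $w((1+\eps)t)\ge(1+\eps)w(t)$, the sum of $1/w(t)$ over the large values is at most $4/(\eps\gamma)$. The number of subsets of weight at most $1$ is therefore at most
\[
\exp(\Lambda)\prod_{(j,t)\in{\cal A}_I}\bigl(1+\exp(-\Lambda w(t))\bigr)\le\exp\Bigl(\Lambda+\frac{12}{\eps^5\gamma}\Bigr)=(2N)^{O(\eps^{-7})}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:list}]
Guess $I$ and the large entries of $c^1$. The family counted in Proposition~\ref{pr:count} is closed under taking subsets, so it can be listed with polynomial work per member. Also guess multiples $\beta_1,\beta_2\in[0,1]$ of $\eps$ with $|\beta_r-w_r(c^1)|\le\eps$.

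To guess all the numbers $h_i(c^1)$ at once, we use the perceptron argument \cite{Nov}. Let $\Phi(c)=(\phi_r(c_j)/\sqrt{R_r})_{r,j}$, an element of a direct sum of Hilbert spaces, so that $\|\Phi(c)\|^2=w(c)$. For $i=(\xi,r)$, let $y_i$ have components $\sqrt{R_r}\,\phi_r(\xi_j)/Z_i$ in block $r$ and zero in the other block. Then $h_i(c)=\langle y_i,\Phi(c)\rangle$ and $\|y_i\|\le1$. The products $\langle y_i,y_{i'}\rangle$ are rational and easily computed.

Start at $z=0$. Whenever $|\langle y_i,\Phi(c^1)-z\rangle|>\eps$ for some $i$, add $\pm\eps y_i$ to $z$, with the sign of this product. Each step lowers $\|\Phi(c^1)-z\|^2$ by more than $\eps^2$, so there are at most $\eps^{-2}$ steps. Guess the steps, among at most $(4N+1)^{1/\eps^2}$ possibilities. This gives numbers $b_i=\langle y_i,z\rangle$ with $|b_i-h_i(c^1)|\le\eps$ for all $i$.

Now look for a random vector $c\in\Gamma^d$ with independent coordinates that has the guessed large entries, takes only small values elsewhere, and satisfies
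\[
|\E h_i(c)-b_i|\le\eps\quad\mbox{for all }i,\qquad |\E w_r(c)-\beta_r|\le\eps\quad\mbox{for }r=1,2 .
\]
This is a linear program in the probabilities $\Pr[c_j=t]$. For the correct guesses, the constant vector $c^1$ is a solution. Discard any guesses for which the program is infeasible, and otherwise sample $c$ from a solution.

Each random term of $h_i(c)$ is at most $\sqrt{a_{ij}\gamma}$ in absolute value. Hoeffding's inequality gives
\[
\Pr[\,|h_i(c)-\E h_i(c)|>\eps\,]\le2\exp(-\eps^2/(2\gamma))\le1/(16N).
\]
Also $\operatorname{Var}w_r(c)\le\gamma\,\E w_r(c)\le2\gamma$, so $\Pr[\,|w_r(c)-\E w_r(c)|>2\eps\,]\le1/14$. With probability at least $1/2$, none of these $2N+2$ deviations occurs. This can be checked, so we resample until it holds and then add $c$ to ${\cal L}$, undoing the translation.

For the correct guesses, $|h_i(c)-h_i(c^0)|\le9\eps$ and $|w_r(c)-w_r(c^0)|\le8\eps$. The distance bounds follow from \eqref{eq:identity} and \eqref{eq:round}. The size and time bounds follow by multiplying the numbers of guesses.
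\end{proof}

\subsection{The scheme for a fixed number of clusters}

\begin{proof}[Proof of Theorem~\ref{th:scheme} for fixed $K$]
Compute ${\cal L}$ with accuracy $\eps/4$, stopping if twice the bound on the expected time is exceeded. Return a minimizer of $F$ over $({\cal L}\cup\Xi)^K$.

To bound its value, form $\bc$ from $G$ as follows. Replace a center within Euclidean distance $1/H$ of an observation by that observation, and replace every other center by its approximation in ${\cal L}$. An observation that now coincides with a center costs zero. For every other observation $\xi$, each $\ell_1$- or $\ell_2$-distance to a center has changed by a factor in $[1-\eps/4,1+\eps/4]$. For the first kind of replacement this holds because distinct observations are at least $1$ apart. Since $(1+\eps/4)/(1-\eps/4)\le1+\eps$, we have
\[
{\cal K}_0(\xi,G)\subseteq{\cal K}_\eps(\xi,\bc)\qquad\mbox{and}\qquad{\cal K}_0(\xi,\bc)\subseteq{\cal K}_\eps(\xi,G).
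\]
The first inclusion in case (A), and the second in case (B), gives $F(\bc)\le(1+\eps/4)^pV$.
\end{proof}

\subsection{The scheme for fixed dimension}

We use a randomly shifted quadtree. The use of a constant-factor solution to treat badly cut observations and centers is due to Cohen-Addad, Feldmann and Saulpic \cite{CFS}. Their analysis inserts centers into an optimal solution, which is harmless for matched norms. Here an inserted center can raise the cost, and we must also bound that effect.

In this subsection, $\dist$ and the balls $B(x,r)$ refer to $\ell_q$. The letter $C$ denotes constants that depend only on $d$. For a finite set $S$ of centers, let $f_x(S)$ be the contribution of a point $x$ to $F$. Then
\begin{equation}\label{eq:comparable}
C^{-1}\dist(x,S)^p\le f_x(S)\le C\dist(x,S)^p .
\end{equation}
Let $f^*_\xi$ be the contribution of $\xi$ to $V$. Using a constant-factor algorithm for $K$-medians or $K$-means \cite{JV}, compute $K$ centers $L\subseteq\Xi$ with $\sum_\xi\dist(\xi,L)^p\le CV$. Let $\ell(\xi)$ be a point of $L$ nearest to $\xi$, and put
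\[
\rho_\xi=\dist(\xi,L)+\dist(\xi,G)+1/N,\qquad \theta=\eps^2/10,\qquad \eta=\eps\theta,\qquad \nu=\lceil\log_2(2d/\eta^3)\rceil .
\]
Since $V\ge1/2$, we have $\sum_\xi\rho_\xi^p\le CV$.

\gap\noindent{\bf The quadtree.}
The root cell is $[-2^M,2^M)^d+\omega$, where $\omega$ is uniform on $2^{-M}\mathbb Z^d\cap[0,2^{M-1})^d$. Cells are split recursively into $2^d$ equal cubes. Choose $M$, polynomial in the input size, so that $2^{-M}\le1/N$, all balls used below lie in $[-2^{M-1},2^{M-1}]^d$, and all side lengths used in the analysis are at most $2^{M-1}$. A ball is {\sl cut at side $s$} if no cell of side $s$ contains it. For a fixed ball of radius $r\ge2^{-M}$, this has probability at most $3dr/s$.

Let $s(r)$ be the least power of two that is at least $r/\eta$. Put $r_\xi=\dist(\xi,L)+1/N$, and call $\xi$ {\sl bad} if $B(\xi,3r_\xi)$ is cut at side $s(r_\xi)$. This has probability at most $C\eta$. Let $\xi'=\ell(\xi)$ if $\xi$ is bad, and $\xi'=\xi$ otherwise.

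\gap\noindent{\bf A surrogate objective.}
The {\sl pattern} of a set $S$ in a cell is the collection of descendants, $2\nu$ levels below that cell, that meet $S$. For a point $x$ and a nonempty finite set $S$ in the root, let $Q_x(S)$ be the smallest cell of side at least $2^{-M}$ that contains $x$ and meets $S$. Let $\widehat Q_x(S)$ be its ancestor $\nu$ levels up, or the root if there is none. Define
\[
\widehat f_x(S)\triangleq\sup\{\,f_x(S')\mid S'\subset\R^d\mbox{ is finite and has the same pattern as $S$ in }\widehat Q_x(S)\,\}.
\]
Each such $S'$ meets $Q_x(S)$, so
\begin{equation}\label{eq:crude}
f_x(S)\le\widehat f_x(S)\le C\operatorname{side}(Q_x(S))^p .
\end{equation}
By \eqref{eq:comparable} and the triangle inequality, there is a constant $C_0$, depending only on $d$, such that
\begin{equation}\label{eq:surrogate}
F(S)\le\widehat F(S)+C_0\sum_{\xi\ {\rm bad}}\dist(\xi,L)^p,\qquad\mbox{where}\quad
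\widehat F(S)\triangleq\sum_{\xi\ {\rm not\ bad}}\widehat f_{\xi}(S)+C_0\sum_{\xi\ {\rm bad}}\widehat f_{\xi'}(S).
\end{equation}

\begin{proposition}\label{pr:dp}\rm
For each shift, $\widehat F$ can be minimized in polynomial time, up to an additive error $\eps$, over the nonempty sets of at most $K$ points in the root.
\end{proposition}

\begin{proof}
In the supremum defining $\widehat f_x$, keep only a point of $S'$ nearest to $x$ and one point in each cell of the pattern. This preserves the pattern and does not decrease $f_x(S')$. So ``$\widehat f_x>t$'' is an existential sentence over the reals with a constant number of variables and polynomials, of degree at most two. It can be decided in polynomial time \cite{Ren}, and bisection evaluates $\widehat f_x$ within $\eps/(2C_0N)$.

Charge the term of $\xi$ to the cell $\widehat Q_{\xi'}(S)$. Since $\nu+1\le2\nu$, the pattern of $S$ in a cell determines which terms are charged to that cell, and their values. For a cell $Q$, a pattern $P$ and $k\le K$, tabulate the least total charge to $Q$ and its descendants, over sets of at most $k$ points in $Q$ with pattern $P$. If $Q$ contains no $\xi'$ or has side $2^{-M}$, this value is $0$ for $k\ge|P|$ and $+\infty$ otherwise. For any other cell, enumerate the patterns and budgets of its $2^d$ children; their patterns determine $P$. Only $O(NM)$ cells are visited, and each has a constant number of patterns. Backtracking from the best nonempty pattern of the root gives the required set.
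\end{proof}

\begin{proposition}\label{pr:structure}\rm
There is a set $S$ of at most $K$ points in the root, depending on the shift, with $\E\widehat F(S)\le(1+C\eps)V$.
\end{proposition}

\begin{proof}
For $\ell\in L$, put $\bar r_\ell=\dist(\ell,G)+1/N$. Call $\ell$ {\sl exposed} if $B(\ell,3\bar r_\ell)$ is cut at side $s(\bar r_\ell)$. This has probability at most $C\eta$.

Pair $L$ with $G$ independently of the shift, in the manner of the rounding step of \cite{JV}. Send each $\ell\in L$ to a nearest center of $G$. Pair each center of $G$ that receives some points with the closest of them, and pair the rest arbitrarily. Obtain $S$ from $G$ by replacing the partner of every exposed $\ell$ with $\ell$. If the center to which $\ell$ was sent is replaced, its replacement is at least as close to it as $\ell$ is. Hence $\dist(\ell,S)\le2\dist(\ell,G)$ for all $\ell\in L$.

Fix $\xi$, and write $\rho=\rho_\xi$, $\ell=\ell(\xi)$ and $Q=Q_{\xi'}(S)$. Then $r_\xi,\bar r_\ell\le\rho$ and $\dist(\xi',S)\le3\rho$. We first show that
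\begin{equation}\label{eq:side}
\operatorname{side}(Q)\le2\rho/\eta .
\end{equation}
If $\xi$ is bad and $\ell$ is exposed, then $\xi'=\ell\in S$, and $Q$ has side $2^{-M}$. If $\xi$ is not bad, and either $\ell$ is exposed or $\bar r_\ell\le r_\xi$, then $B(\xi,3r_\xi)$ meets $S$ and lies in a cell of side $s(r_\xi)$. In the remaining cases, $B(\ell,3\bar r_\ell)$ contains $\xi'$, meets $S$, and lies in a cell of side $s(\bar r_\ell)$. This proves \eqref{eq:side}.

Let $g$ be a center of $G$ nearest to $\xi$, chosen in case (A) to attain $f^*_\xi$. We define two exceptional events. The event ${\cal E}_1$ is that $B(\xi,10\rho)$ is cut at the least power of two that is at least $2^\nu\theta\rho$. Its probability is at most $C2^{-\nu}/\theta\le C\eps\eta^2$.

The event ${\cal E}_2$ is that $\xi$ is bad, or $g$ is replaced, or some exposed $\ell'\in B(\xi,10\rho)$ has $\dist(\ell',G)>\theta\rho$. The first two possibilities have probability at most $C\eta$. For the third, there may be many candidates $\ell'$, but one ball controls all of them. Indeed, $\theta\rho<\bar r_{\ell'}\le11\rho$, so if $\ell'$ is exposed then $B(\xi,43\rho)$ is cut at side $s(\theta\rho)$. Thus $\Pr[{\cal E}_2]\le C\eta/\theta=C\eps$.

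By \eqref{eq:crude} and \eqref{eq:side}, the event ${\cal E}_1$ contributes at most $C\eps\rho^p$ to the expectation of the term of $\xi$. So do the outcomes with $\operatorname{side}(Q)\le\theta\rho$. In every other outcome, $\widehat Q_{\xi'}(S)$ contains $B(\xi,10\rho)$, and its pattern cells have diameter at most $d\,2^{-\nu}\operatorname{side}(Q)\le\theta\rho$. Let $S'$ be any set in the definition of $\widehat f_{\xi'}(S)$. Each point of $S$ in $B(\xi,10\rho)$ is then within $\theta\rho$ of $S'$, and the same holds with $S$ and $S'$ exchanged. In particular $f_{\xi'}(S')\le C\rho^p$, so those of these outcomes that lie in ${\cal E}_2$ also contribute at most $C\eps\rho^p$.

Finally, suppose that ${\cal E}_2$ fails as well. Then $\xi'=\xi$, and $S'$ has a point $g'$ within $\theta\rho$ of $g$. Moreover, every point of $S'\cap B(\xi,9\rho)$ is within $2\theta\rho$ of $G$. Put $r=\dist(\xi,G)$. If $r\le\eps\rho$, then $f_\xi(S')\le C\eps\rho^p$. Otherwise $\theta\rho\le\eps r/10$, and
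\[
(1-\eps/5)\,r\le\dist(\xi,S')\le\|\xi-g'\|_q\le(1+\eps/10)\,r .
\]
In case (A), it follows that $g'$ is a $(1+\eps)$-nearest point of $S'$ to $\xi$. In case (B), every nearest point of $S'$ is within $2\theta\rho$ of a $(1+\eps)$-nearest center of $G$. In both cases $f_\xi(S')\le f^*_\xi+C\theta\rho^p$.

The term of $\xi$ in $\widehat F(S)$ therefore has expectation at most $f^*_\xi+C\eps\rho_\xi^p$. Summing over $\xi$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scheme} for fixed $d$]
Draw a shift and apply Proposition~\ref{pr:dp}, duplicating centers if fewer than $K$ are used. By \eqref{eq:surrogate}, Proposition~\ref{pr:structure} and $V\ge1/2$, the output satisfies $\E F\le(1+C\eps)V$. By Markov's inequality, $F\le(1+2C\eps)V$ with probability $\Omega(\eps)$. The best of $O(1/\eps)$ independent runs meets this bound with probability at least $1/2$.
\end{proof}

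\subsection{A summary of the thresholds}

For $p=q$ we have $F_\eps=F_0$, so Theorem~\ref{th:scheme}(A) also supplies the matched-norm solution needed in Proposition~\ref{pr:upper}. For $p\ne q$, and unless ${\rm NP}\subseteq{\rm BPP}$, the best ratios to $v_{p,q}$ attainable in randomized polynomial time are as follows. The constants in $\Theta$ are absolute.

\begin{center}
\begin{tabular}{lccc}
\toprule
Regime & exact $\ell_{2,1}$ & exact $\ell_{1,2}$ & fixed tolerance $\eps>0$\\
\midrule
$d\ge3$ fixed, $K$ arbitrary & $\Theta(d)$ & $\Theta(\sqrt d)$ & at most $1+\eps$\\
$K$ fixed, $d$ arbitrary & $\Theta(d)$ for $K\ge2$ & $\Theta(\sqrt d)$ for $K\ge4$ & at most $1+\eps$\\
\bottomrule
\end{tabular}
\end{center}

\gap\noindent{\bf Conclusion.}
With an exact nearest-center constraint, mixed-norm clustering loses both approximation schemes of $K$-means. No polynomial-time method, including PIP run with a polynomial budget, can improve on the worst-case ratio of matched-norm clustering by more than an absolute constant, unless ${\rm NP}\subseteq{\rm BPP}$. A fixed relative tolerance in that constraint restores both schemes without additional centers. By Remark~\ref{rem:tol}, a tolerance of $1/N$ does not suffice in dimension three.

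\gap\noindent{\bf Open questions.}
The approximability of the exact model is not settled here for $d=2$, or for $\ell_{1,2}$ with $K\in\{2,3\}$. The constant in Theorem~\ref{th:hard} has not been optimized. The schemes of Theorem~\ref{th:scheme} are polynomial but not practical. It would be useful to know whether the exponent in Theorem~\ref{th:list} can be reduced substantially, and whether a version of PIP with a tolerance has a global guarantee.

\end{document}
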